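# Counting Mistake Sets: Short Proofs for Robust Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blum, Hanneke, Pabbaraju and Saless study subsets of a training set that prove a prediction correct even if $b$ labels are wrong. They show that the robust hollow star number determines the worst-case size of such a certificate. They also show that a random sample of size $O\big((b+d\log(1/\varepsilon_x)+\log(1/\delta))/\varepsilon_x\big)$ is a certificate with probability $1-\delta$, where $d$ is the VC dimension and $\varepsilon_x$ is the certificate coefficient of the test point.

We give simpler, self-contained proofs of both theorems at full strength. The first follows from a single equivalence. For the second, we show that if a sample is likely to fail, then the class has exponentially many mistake sets on it in expectation, which the Sauer–Shelah–Perles lemma forbids. This uses no second sample, no symmetrization and no concentration inequality. For $b=0$ it proves the $\varepsilon$-net theorem in one paragraph.

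## 1 Introduction

Suppose the target concept is an interval on the line, and at most $b$ training labels are wrong. To convince a skeptic that a point $x$ is positive, it is enough to show them $b+1$ positive examples on each side of $x$. An interval that omits $x$ must omit one of the two groups, and so makes too many mistakes. Blum, Hanneke, Pabbaraju and Saless [BHPS25] call such a collection of examples a *robust certificate*.

Their two principal theorems determine, for a general class, how long a certificate may have to be (their Theorem 3.7) and how many random examples suffice to form one (their Theorem 5.2). This paper gives short proofs of both.

### 1.1 Main Contributions

1. **Certificate size (Theorem 3.3).** The proof in [BHPS25] turns a minimal certificate into a robust hollow star and then a star into a minimal certificate, checking three conditions each way. We obtain both directions from one observation. The correspondence is theirs, and our contribution here is the shorter verification.

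2. **Sample size (Theorem 4.2).** We replace double sampling with a different argument, which counts mistake sets on the sample itself. It uses only independence, linearity of expectation, the binomial theorem and the Sauer–Shelah–Perles lemma. The original proof also needs that lemma, and we prove it in Appendix A. The resulting bound is explicit:
$$m\ \ge\ \frac{5}{\varepsilon_x}\Big(b+d\log_2\frac{5}{\varepsilon_x}+\log_2\frac1\delta\Big).$$

For completeness, we also verify the matching lower bound on sample size (Proposition 4.6), using the example from [BHPS25].

### 1.2 Context and Related Work

Robust certificates grew out of the robustly reliable learners of [BBHS22]. The hollow star number is due to [BHMZ20], who relate it to Helly's theorem. Section 3 takes the usual Helly-type view of a hollow star as a minimal unsatisfiable set of constraints. We know of no earlier proof of Theorem 3.3 besides the original.

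For $b=0$, the sample size theorem is the $\varepsilon$-net theorem [HW87, BEHW89]. Its standard proof is the double sampling argument of [VC71], which is still the one in current use (see, e.g., [Čer26, Lemma A.2]). One draws a ghost sample, shows by a tail bound that a bad hypothesis errs often on it, swaps points between the samples at random, and takes a union bound over labelings of the pooled sample. This is the route of [BHPS25, Appendix A.3]. The theorem for general $b$ also follows from the stronger approximation theorem of [LLS01], which uses chaining as well.

Some earlier proofs avoid symmetrization. Catoni's [Cat04] still uses a shadow sample. Csikós and Mustafa [CM20] present a folklore proof for finite set systems that subsamples repeatedly, applies Chernoff's bound at each stage, and solves a recurrence. Our proof needs none of these steps.

Its ingredients do have precedents. Choosing a hypothesis from some points and testing it on independent ones is the first step of double sampling. Doing so inside one sample, and summing over index sets, is familiar from compression bounds [LW86]. The expected number of patterns on a sample is a classical quantity in VC theory; see [HS26] for a recent use. What we believe to be new is Lemma 4.3, which bounds this quantity from *below* by the failure probability times an exponential.

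## 2 Preliminaries

### 2.1 Notation

We fix a nonempty class $\mathcal H\subseteq\{-1,+1\}^{\mathcal X}$ on a nonempty domain, and an integer budget $b\ge0$. Datasets are finite sequences of labeled points, possibly with repeats, and $R\subseteq S$ means that $R$ is a subsequence of $S$. Entries may carry positive weights, which are $1$ unless stated otherwise. We write $[m]=\{1,\dots,m\}$. As usual, logarithms inside $O(\cdot)$ are taken to be at least $1$.

A family $\mathcal M$ of subsets of $[m]$ *shatters* $J\subseteq[m]$ if every subset of $J$ equals $M\cap J$ for some $M\in\mathcal M$. The VC dimension of $\mathcal H$ is the largest number of points on which $\mathcal H$ realizes all labelings.

**Lemma 2.1 (Sauer–Shelah–Perles [Sau72, She72]).** *If a family of subsets of $[m]$ shatters no set of size greater than $d$, then it has at most $\sum_{i=0}^d\binom mi$ members.*

### 2.2 Formal Setting

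All numbered definitions in this paper are those of [BHPS25].

**Definition 2.2 (Robust Realizability).** A sequence is *$b$-robustly realizable* if the mistakes of some $h\in\mathcal H$ on it have total weight at most $b$.

Since $b$ is fixed, we just say *realizable*. Every subsequence of a realizable sequence is realizable.

**Definition 2.3 (Robust Certificate).** The pair $(x,y)$ lies in the *$b$-robust agreement region* of $S$ if every $h\in\mathcal H$ with at most $b$ mistakes on $S$ has $h(x)=y$. In that case we say that $S$ *forces* $(x,y)$. A realizable sequence that forces $(x,y)$ is a *$b$-robust certificate* for $(x,y)$. It is *minimal* if none of its proper subsequences is one.

## 3 Certificate Size in the Worst Case

How far can a certificate always be shortened? The answer is given by the following parameter.

**Definition 3.1 (Robust Hollow Star).** Consider a sequence in which one distinguished entry has weight $b+1$ and all others have weight $1$. It is a *$b$-robust hollow star* if it is not realizable, but becomes realizable when any one entry is deleted. The *$b$-robust hollow star number* $s_b$ is the largest length of such a sequence, or $\infty$ if the lengths are unbounded.

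**Example 3.2 (Intervals).** Take the $2b+2$ positive points from the introduction, and append $(x,-1)$ with weight $b+1$. An interval within budget must omit $x$. No such interval exists for the whole sequence, but one does as soon as either group loses a point. Deleting $(x,-1)$ also restores realizability, so this is a robust hollow star.

In general, a star is exactly a minimal certificate together with the denial of its conclusion.

**Theorem 3.3 (Worst-Case Certificate Size; [BHPS25, Theorem 3.7]).** *Every $b$-robust certificate for a pair $(x,y)$ contains one of length at most $s_b-1$. Moreover, some pair $(x,y)$ has a minimal $b$-robust certificate of length exactly $s_b-1$. (If $s_b=\infty$, there are arbitrarily long minimal certificates.)*

*Proof.* Given $(x,y)$ and a dataset $R$, let $R^+$ be $R$ with the entry $(x,-y)$ appended at weight $b+1$. A hypothesis within budget cannot err on that entry, so
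$$R\text{ forces }(x,y)\iff R^+\text{ is not realizable.}\tag{1}$$
Hence $S$ is a minimal certificate for $(x,y)$ if and only if $S^+$ is not realizable, while $S$ and every $R^+$ with $R\subsetneq S$ are realizable. Since realizability passes to subsequences, this says exactly that $S^+$ is a $b$-robust hollow star.

Up to order, every star has the form $S^+$ for some $S$ and $(x,y)$. So the lengths of minimal certificates are precisely the lengths of stars minus one. Both claims follow, because every certificate contains a minimal one. ∎

## 4 Sample Size under a Distribution

We now draw $z_1,\dots,z_m$ independently from a distribution $\mathcal D$ on $\mathcal X$ and label them by a target $h^\star\in\mathcal H$. The resulting sample $S$ is realizable, so it is a certificate for $(x,h^\star(x))$ as soon as it forces that pair.

**Definition 4.1 (Certificate Coefficient).** For a test point $x$, let
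$$\mathcal H_x=\{h\in\mathcal H: h(x)\ne h^\star(x)\},\qquad \varepsilon_x=\inf_{h\in\mathcal H_x}\ \Pr_{z\sim\mathcal D}[h(z)\neq h^\star(z)].$$
If $\mathcal H_x$ is empty, then every sample is a certificate, and we set $\varepsilon_x=1$.

### 4.1 The Upper Bound

**Theorem 4.2 (Sample Size for Certification; [BHPS25, Theorem 5.2], with explicit constants).** *Let $\mathcal H$ have VC dimension $d<\infty$, and suppose $\varepsilon_x>0$. If $\delta\in(0,1)$ and*
$$m\ \ge\ \frac{5}{\varepsilon_x}\Big(b+d\log_2\frac{5}{\varepsilon_x}+\log_2\frac1\delta\Big),$$
*then $S$ is a $b$-robust certificate for $(x,h^\star(x))$ with probability at least $1-\delta$.*

Write $\varepsilon=\varepsilon_x$. Define the *mistake set* of a hypothesis, and the random family of these sets, by
$$M(h)=\{i\in[m]: h(z_i)\ne h^\star(z_i)\},\qquad \mathcal M=\{M(h):h\in\mathcal H_x\}.$$
Let $p$ be the failure probability, that is, the probability that some $h\in\mathcal H_x$ has $|M(h)|\le b$.

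As with every theorem of this kind, a measurability convention is needed (see [BEHW89]); it is tacit in [BHPS25]. We take the hypotheses and the events $\{I\in\mathcal M\}$, for $I\subseteq[m]$, to be measurable.

The idea is clearest when $b=0$. Fix $I\subseteq[m]$ and draw the points outside $I$ first. With probability at least $p$, some $h\in\mathcal H_x$ is correct on all of them. With probability at least $\varepsilon^{|I|}$, this $h$ then errs on all the points in $I$, so that $M(h)=I$. Summing over $I$ gives
$$\mathbb E|\mathcal M|=\sum_{I\subseteq[m]}\Pr[I\in\mathcal M]\ \ge\ p\sum_{I\subseteq[m]}\varepsilon^{|I|}=p\,(1+\varepsilon)^m.\tag{2}$$
But $|\mathcal M|$ is at most polynomial in $m$, so $p$ is exponentially small. For general $b$ we make the same count with weights.

**Lemma 4.3 (Failure Creates Many Mistake Sets).** *For every $b\ge0$,*
$$p\,(1+\varepsilon/2)^m\ \le\ 2^b\,\mathbb E|\mathcal M|.$$

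*Proof.* Say that $M$ *covers* $I$ if $I\subseteq M$ and $|M\setminus I|\le b$. Call $I$ *covered* if some member of $\mathcal M$ covers it.

Fix $I\subseteq[m]$ and draw the points outside $I$ first. With probability at least $p$, some $h\in\mathcal H_x$ makes at most $b$ mistakes on them, because this holds whenever the full sample fails. For each such outcome, fix one such $h$ and draw the points in $I$. Each is independently a mistake of $h$ with probability at least $\varepsilon$. If all of them are, then $M(h)$ covers $I$. Averaging over the points outside $I$,
$$\Pr[I\text{ is covered}]\ \ge\ p\,\varepsilon^{|I|}.$$

Now give each $I$ the weight $2^{-|I|}$. A set $M$ covers at most $2^{|M|}$ sets, each of weight at most $2^{b-|M|}$, so it covers total weight at most $2^b$. Therefore
$$2^b\,\mathbb E|\mathcal M|\ \ge\ \sum_{I\subseteq[m]}2^{-|I|}\Pr[I\text{ is covered}]\ \ge\ p\sum_{I\subseteq[m]}(\varepsilon/2)^{|I|}=p\,(1+\varepsilon/2)^m.\qquad∎$$

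*Proof of Theorem 4.2.* If $\mathcal M$ shatters $J$, then the points $z_j$ with $j\in J$ are distinct and $\mathcal H$ realizes all their labelings, so $|J|\le d$. Put $t=\varepsilon/5$. By Lemma 2.1,
$$|\mathcal M|\ \le\ \sum_{i=0}^d\binom mi\ \le\ \sum_{i=0}^d\binom mi t^{\,i-d}\ \le\ t^{-d}(1+t)^m.$$
Since $0<t\le1/5$, we have $1+\varepsilon/2\ge(1+t)^2$ and $1+t\ge2^t$. Lemma 4.3 now gives
$$p\ \le\ 2^b\,t^{-d}(1+t)^{-m}\ \le\ 2^{\,b+d\log_2(1/t)-tm}\ \le\ \delta.\qquad∎$$

**Remark 4.4 (Many Test Points).** The proof used only that every member of $\mathcal H_x$ has error at least $\varepsilon$. It applies unchanged to the set of all $h\in\mathcal H$ with error at least $\varepsilon$. So with probability at least $1-\delta$, one sample of the stated size certifies every $x$ with $\varepsilon_x\ge\varepsilon$ at once. This recovers [BHPS25, Remark 5.3].

**Remark 4.5 (Comparison with Double Sampling).** Let $\tau(m)$ be the largest number of labelings that $\mathcal H$ induces on $m$ points. For $b=0$, the classical bound of [BEHW89] is $p\le2\,\tau(2m)\,2^{-\varepsilon m/2}$. Inequality (2) gives the smaller bound $p\le\tau(m)(1+\varepsilon)^{-m}\le\tau(m)\,2^{-\varepsilon m}$.

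### 4.2 The Matching Lower Bound

The example and the three-part argument below come from [BHPS25, Proposition 5.4]. We use first and second moments in place of their Chernoff bound and cited coupon collector lemma.

**Proposition 4.6 (Tightness).** *For all integers $d\ge1$ and $k\ge64d$, there is an instance with VC dimension $d$ and $\varepsilon_x=\varepsilon=d/k$ for which the following holds. For every $b\ge0$ and $\delta\in(0,1/2)$, if $S$ is a $b$-robust certificate for $(x,h^\star(x))$ with probability at least $1-\delta$, then*
$$m\ \ge\ \max\Big\{\frac{b+1}{2\varepsilon},\ \frac{\ln(1/\delta)}{2\varepsilon},\ \frac{d\ln(1/\varepsilon)}{4\varepsilon}\Big\}.$$

*Proof.* Let $\mathcal X=\{0\}\cup[k]$ and $x=0$, and let $\mathcal D$ be uniform on $[k]$. The class consists of $h^\star$, which is positive only at $0$, and one hypothesis $h_A$ for each $d$-element set $A\subseteq[k]$, which is positive exactly on $A$. Any $d$ points of $[k]$ are shattered, and no hypothesis has $d+1$ positive points. So the VC dimension is $d$. Each $h_A$ has error $d/k$, so $\varepsilon_x=d/k$.

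A fixed $h_A$ makes $\varepsilon m$ mistakes in expectation, and it must make at least $b+1$ with probability above $1/2$. Markov's inequality gives the first bound. The same hypothesis makes no mistakes with probability $(1-\varepsilon)^m\ge e^{-2\varepsilon m}$. This must be at most $\delta$, which gives the second bound.

Finally, suppose $m\le(k/4)\ln(1/\varepsilon)$, and let $U$ count the points of $[k]$ absent from the sample. Its mean satisfies
$$\mu=k(1-1/k)^m\ \ge\ ke^{-2m/k}\ \ge\ k\sqrt\varepsilon\ \ge\ 8d.$$
Since $(1-2/k)^m\le(1-1/k)^{2m}$, the absences of two distinct points have nonpositive covariance, so $\operatorname{Var}U\le\mu$. By Chebyshev's inequality, $\Pr[U<\mu/2]\le4/\mu\le1/2$. Thus with probability at least $1/2>\delta$, at least $d$ points are absent and some $h_A$ makes no mistakes. This contradiction gives the third bound. ∎

## 5 Discussion

Each of the two theorems rests on one observation. For certificate size, the entry of weight $b+1$ acts as a hard constraint, so minimal certificates and robust hollow stars are the same objects. For sample size, a hypothesis that survives one part of the sample may err on all the rest, so a likely failure produces more mistake sets than a VC class has.

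The second argument bounds the number of mistakes only from below, which is all that certification requires. We do not know whether a count of this kind can also give the optimal two-sided bounds of [LLS01] without chaining.

## A Supplementary Proofs

### A.1 Proof of Lemma 2.1

We recall the standard proof of Pajor's stronger statement [Paj85]: every family $\mathcal M$ of subsets of $[m]$ shatters at least $|\mathcal M|$ sets. The lemma follows, since only $\sum_{i=0}^d\binom mi$ sets have size at most $d$.

We induct on $|\mathcal M|$. The statement holds for $|\mathcal M|\le1$, as a nonempty family shatters $\varnothing$. Otherwise, choose an index $i$ that lies in some members but not all. Split $\mathcal M$ into the members containing $i$ and the members avoiding $i$.

Neither part shatters a set containing $i$. If exactly one part shatters $J$, then $\mathcal M$ shatters $J$. If both do, then $\mathcal M$ shatters both $J$ and $J\cup\{i\}$. So the number of sets shattered by $\mathcal M$ is at least the sum of the numbers for the two parts, which is at least $|\mathcal M|$ by induction. ∎
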